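\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\KL}{KL}

\title{Locally minimax estimation of quadratic potential energy in interacting particle systems of every size, dimension and time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

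\begin{abstract}
We study the estimation, in spectral norm, of the $d\times d$ matrix $\Theta$ of a quadratic interaction potential from one continuous record of $N$ particles on $[0,t]$. At a fixed confidence level, the maximum likelihood estimator over symmetric matrices has error at most of order
\[
\sqrt{\frac{\tr\Theta}{Nt}}+\frac1t\Big(\sqrt{\frac dN}+\frac dN\Big).
\]
This holds for all $N\ge2$, $d\ge1$, $t>0$ and $\Theta\succeq0$, from any initial configuration, with no logarithmic factor and no condition number. For initial laws of moderate spread we prove a matching local minimax lower bound at every $\Theta$, including the dependence on the confidence level. The result removes all sample size conditions from a theorem of Chen (2021) and sharpens its rate. It also improves, by a factor as large as $\sqrt d$, on the actual error of the unconstrained estimator analyzed there.
\end{abstract}

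\section{Introduction}

Mean-field particle models are used for swarming, opinion formation and elastic networks. The force between the particles often has to be inferred from a single realization. The difficulty of this task depends on the number $N$ of particles, the observation time $t$, the dimension $d$, and the force itself. For a quadratic potential energy, Chen \cite{Chen} proved an error bound for likelihood estimation that is valid when $N$ and $t$ are both large. In this paper we find the exact order of the error as a function of all four quantities.

\subsection{Interacting $N$-particle systems}

Let $N\ge2$. We observe on $[0,t]$ the solution of
\begin{equation}\label{eq:model}
\rd X^i_s=\Theta(\overline X_s-X^i_s)\,\rd s+\sigma\,\rd W^i_s,\qquad \overline X_s=\frac1N\sum_{i=1}^NX^i_s,
\end{equation}
where $W^1,\dots,W^N$ are independent standard Brownian motions in $\R^d$ and $\sigma>0$ is known. The initial configuration is independent of the Brownian motions. The unknown matrix $\Theta$ of the potential $x\mapsto\frac12x^T\Theta x$ is symmetric, with eigenvalues $\theta_1\ge\dots\ge\theta_d\ge0$.

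The result we improve is \cite[Theorem 3.1]{Chen}. It assumes that $\theta_d>0$, that the $X^i_0$ are i.i.d.\ $N(0,D)$, and that
\begin{equation}\label{eq:chen-cond}
t\ge C\kappa\Big(\frac1{\theta_d}+\frac{\tau_1}{\sigma^2}\Big),\qquad \kappa d\sqrt{\frac{\log(d/\varepsilon)}N}\le c,
\end{equation}
where $\kappa=\theta_1/\theta_d$ and $\tau_1=\|D\|$. It concludes that the maximizer $\tilde\Theta$ of the likelihood over all $d\times d$ matrices satisfies, with probability at least $1-14\varepsilon$,
\begin{equation}\label{eq:chen-rate}
\|\tilde\Theta-\Theta\|\le Cd\log(d/\varepsilon)\sqrt{\Big(\frac{\tau_1}{\sigma^2t}+1\Big)\frac{\kappa\theta_1}{Nt}}.
\end{equation}
We maximize the likelihood over symmetric matrices. Theorem \ref{thm:upper} bounds the error of this estimator without any of the above assumptions, and its leading term depends on the dimension only through $\tr\Theta$. Theorem \ref{thm:lower} gives the matching lower bound.

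\subsection{Centered particles: exact decoupling}\label{sec:decouple}

In \cite{Chen} the system is approximated by $N$ independent Ornstein--Uhlenbeck (OU) processes. The classical Helmert transformation gives an exact version of this reduction. Put $n=N-1$, and let $O$ be an $n\times N$ matrix whose rows are an orthonormal basis of $(1,\dots,1)^\perp$. Set $Y^a=\sum_iO_{ai}X^i$ and $B^a=\sum_iO_{ai}W^i$. Then $B^1,\dots,B^n$ are independent standard Brownian motions, and
\begin{equation}\label{eq:OU}
\rd Y^a_s=-\Theta Y^a_s\,\rd s+\sigma\,\rd B^a_s,\qquad a=1,\dots,n.
\end{equation}
Since $O^TO$ is the centering projection in $\R^N$,
\begin{align*}
M_s&:=\sum_{i=1}^N(X^i_s-\overline X_s)(X^i_s-\overline X_s)^T=\sum_{a=1}^nY^a_s(Y^a_s)^T,\\
J&:=\sum_{i=1}^N\int_0^t\rd X^i_s\,(X^i_s-\overline X_s)^T=\sum_{a=1}^n\int_0^t\rd Y^a_s\,(Y^a_s)^T.
\end{align*}
The likelihood depends only on these statistics. Given the initial configuration, we are therefore observing $n$ independent OU processes.

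\subsection{Existing literature}

Likelihood theory for mean-field systems in fixed dimension goes back to Kasonga \cite{Kasonga}. See \cite{DMH} for local asymptotic normality and \cite{YCY} for nonparametric rates.

By Section \ref{sec:decouple}, the closest work in growing dimension is on the identification of linear systems by unconstrained least squares, mostly in discrete time. Simchowitz et al.\ \cite{SMTJR} obtained spectral norm bounds without mixing, including a fast rate near unit roots, up to logarithmic factors. Jedra and Prouti\`ere \cite{JP} removed the logarithms for stable systems, and Tu, Frostig and Soltanolkotabi \cite{TFS} treated many trajectories. Zhou and Tu \cite{ZT} recently matched the instance-specific asymptotic error of least squares, up to polylogarithmic factors in spectral norm. These results require a minimal sample size. For a stable system with isotropic noise, the rate they give corresponds to $\sqrt{d\theta_1/(Nt)}$ in our notation. That is the true order of the error of $\tilde\Theta$ (see Section \ref{sec:rate}), so no analysis of $\tilde\Theta$ can give $\sqrt{\tr\Theta/(Nt)}$ in general.

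For symmetric dynamics, Vu, Lokhov and Vuffray \cite{VLV} bound the entrywise error of a moment estimator. Marushkevych, Pina and Podolskij \cite{MPP} bound the Frobenius error of a penalized estimator of a low-rank positive semidefinite OU drift, with a logarithmic factor and under a condition relating dimension and horizon. Our leading term is analogous to the effective rank bound of Koltchinskii and Lounici \cite{KL} for sample covariance matrices. We know of no earlier bound of this type for drift estimation, even for a single OU process, which is the case $N=2$.

\subsection{Notation}

We write $\|\cdot\|$ for Hilbert space norms and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $s_i(\cdot)$ for the $i$-th largest singular value, and $\preceq$ for the semidefinite order. For a family $g=(g_j)$ in a Hilbert space, $g_x=\sum_jx_jg_j$ and $\Gram(g)=(\langle g_j,g_k\rangle)_{j,k}$, so that $x^T\Gram(g)x=\|g_x\|^2$. For $V\succ0$, the Lyapunov operator $\cL_V(A)=VA+AV$ is invertible on $\R^{d\times d}$ and commutes with transposition. The letter $G$ denotes a $d\times d$ matrix of independent $N(0,1)$ entries. The constants $C,c>0$ are universal and may change between occurrences.

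\section{Maximum likelihood estimation}

Define
\[
S=\int_0^tM_s\,\rd s,\qquad Z=\sum_{a=1}^n\int_0^t\rd B^a_s\,(Y^a_s)^T,
\]
so that $J=-\Theta S+\sigma Z$. Almost surely the quadratic variation of $Y^1$ on $[0,t]$ is $\sigma^2tI$. Hence no $x\ne0$ has $x^TY^1\equiv0$, and $S\succ0$. By Girsanov's theorem, the log-likelihood of a matrix $A$ given the initial configuration is
\[
\ell(A)=-\sigma^{-2}\Big[\tfrac12\tr(ASA^T)+\tr(A^TJ)\Big].
\]
Its unconstrained maximizer is $\tilde\Theta=-JS^{-1}$. Our maximum likelihood estimator (MLE) $\hat\Theta$ is its maximizer over symmetric matrices. The first-order condition is $\cL_S(\hat\Theta)=-(J+J^T)$, which gives
\begin{equation}\label{eq:error}
\hat\Theta-\Theta=-\sigma\cL_S^{-1}(Z+Z^T).
\end{equation}

\begin{rem}[Computation and positivity]\label{rem:pos}
By It\^o's formula, $\hat\Theta$ is the solution of
\[
S\hat\Theta+\hat\Theta S=n\sigma^2tI+M_0-M_t,
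\]
so it requires no stochastic integral and no tuning. Let $\hat\Theta_+$ be obtained by replacing the negative eigenvalues of $\hat\Theta$ with zero, a variant of the positive-definitization in \cite{Chen}. Since $\Theta\succeq0$, those eigenvalues have modulus at most $\|\hat\Theta-\Theta\|$. Thus $\|\hat\Theta_+-\Theta\|\le2\|\hat\Theta-\Theta\|$. If $\|\hat\Theta-\Theta\|<\theta_d$, then $\hat\Theta$ is itself the maximizer of $\ell$ over positive-definite matrices. We do not study the maximizer over the semidefinite cone when that constraint is active.
\end{rem}

Here is the heuristic reason for the trace. Work in an eigenbasis of $\Theta$, and replace $S$ by its long-time approximation $n\sigma^2t(2\Theta)^{-1}$. The $(j,k)$ entry of \eqref{eq:error} then has variance of order $\min(\theta_j,\theta_k)/(nt)$, and the sum of these variances in any row is at most $\tr\Theta/(nt)$. In other words, symmetry lets us learn each entry by regressing the faster of two coordinates on the slower one, which fluctuates more.

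This replacement is not valid in the range we consider. For instance, $S$ is not comparable to its mean when $\Theta=0$ and $d\gg n$. Instead we order the coordinates from slow to fast and regress the noise of each on the paths of the slower ones, in the spirit of Bartlett's decomposition of a Wishart matrix. If $T$ is the matrix of regression coefficients, then
\[
Z=\underbrace{TS}_{\text{regression term}}+\underbrace{(Z-TS)}_{\text{triangular remainder}}.
\]
The rows of $T$ are conditionally Gaussian. The remainder is block triangular, so its rows for a fast block involve only the coordinates that are about as fast or faster. Finally, although $S$ need not concentrate, it is comparable to a matrix that depends only on the slowest block.

\section{Rate of convergence}\label{sec:rate}

For $\varepsilon\in(0,1/10]$, put $u=\log(1/\varepsilon)$ and $p=d+u$. Recall that $n=N-1$, and define
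\begin{equation}\label{eq:r}
r(\Theta)=\sqrt{\frac{\tr\Theta+u\|\Theta\|}{nt}}+\frac1t\Big(\sqrt{\frac pn}+\frac pn\Big).
\end{equation}

\begin{thm}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that for all $N\ge2$, $d\ge1$, $t>0$, $\sigma>0$, $\Theta\succeq0$ and $\varepsilon\in(0,1/10]$, and every initial configuration independent of the Brownian motions,
\[
\Prob_\Theta\big(\|\hat\Theta-\Theta\|\le C\,r(\Theta)\big)\ge1-\varepsilon.
\]
The same holds for $\hat\Theta_+$.
\end{thm}

\begin{thm}[Local minimax lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $N,d,t,\sigma,\varepsilon$ be as above. Fix an initial law, the same for all parameters, such that $\E M_0\preceq n\sigma^2tI$. For every $\Theta_0\succeq0$ and every estimator $\Theta^*$, there is a symmetric $\Theta$ with $\Theta_0\prec\Theta\preceq\Theta_0+2r(\Theta_0)I$ such that
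\[
\Prob_\Theta\big(\|\Theta^*-\Theta\|\ge c\,r(\Theta_0)\big)>\varepsilon.
\]
\end{thm}

We make four comments before the proofs.

First, the two theorems match. On the neighborhood in Theorem \ref{thm:lower},
\[
r(\Theta_0)\le r(\Theta)\le r(\Theta_0)+\sqrt{2r(\Theta_0)p/(nt)}\le(1+\sqrt2)\,r(\Theta_0).
\]
So $r(\Theta_0)$ is the local minimax error at every $\Theta_0$, and one estimator attains it for all $\Theta_0$ and $\varepsilon$. At fixed $\varepsilon$, it tends to zero if and only if $\tr\Theta_0=o(Nt)$ and $d=o(N\min(t,t^2))$. For i.i.d.\ $N(0,D)$ initial positions, the condition on $M_0$ reads $\tau_1\le\sigma^2t$, which is implied by \eqref{eq:chen-cond} with $C\ge1$. A much more dispersed configuration can carry more information. In that case Theorem \ref{thm:upper} still holds, but we do not claim that it is sharp.

Second, suppose that \eqref{eq:chen-cond} holds with $C\ge1$ and $c\le1/2$. Then $p\le2d\log(d/\varepsilon)$, $p/n\le4c^2$ and $\theta_1/t\le\theta_d^2$, so
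\[
r(\Theta)\le3\sqrt{p\theta_1/(nt)}\le6c\,\theta_d.
\]
The first inequality improves \eqref{eq:chen-rate} by a factor of order at least $\sqrt{\kappa d\log(d/\varepsilon)}$. The second shows that, for small $c$, $\hat\Theta$ equals with probability at least $1-\varepsilon$ the positive-definite MLE originally defined in \cite{Chen}. Beyond \eqref{eq:chen-cond}, Theorem \ref{thm:upper} covers two particles, dimensions larger than $N$, singular $\Theta$, and horizons shorter than the mixing time.

Third, the gain requires imposing symmetry in the likelihood. Fix $N$, $d$ and $\Theta\succ0$, and let $t\to\infty$. The ergodic theorem and the martingale central limit theorem give
\[
\sqrt{nt}\,(\tilde\Theta-\Theta)=-\sigma\sqrt{nt}\,ZS^{-1}\ \Longrightarrow\ G(2\Theta)^{1/2}.
\]
In an eigenbasis of $\Theta$, the first column of this limit has independent Gaussian entries of variance at least $\theta_1/2$, and so does the first column of its symmetric part. Hence both $\tilde\Theta$ and $(\tilde\Theta+\tilde\Theta^T)/2$ have asymptotic error of order $\sqrt{d\theta_1/(nt)}$. This exceeds our leading term by the factor $\sqrt{d\theta_1/\tr\Theta}$.

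Fourth, consider the example $\theta_j=j^{-2}$ with fixed $\varepsilon$. Theorem \ref{thm:upper} gives the dimension-free error $O((Nt)^{-1/2})$ once $t\ge d$ and $Nt\ge d^2$. The asymptotic error of $\tilde\Theta$ is $\sqrt d$ times larger. The bound \eqref{eq:chen-rate} is $d^2\log d$ times larger, and it requires $t\gtrsim d^4$ and $N\gtrsim d^6\log d$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We condition on the initial configuration and treat it as deterministic. Replacing $Y_s$ by $Y_{ts}/(\sigma\sqrt t)$ multiplies $\Theta$, $\hat\Theta$ and $r(\Theta)$ by $t$. The estimator is also equivariant under orthogonal changes of coordinates. So we may assume that $t=\sigma=1$ and $\Theta=\diag(\theta_1,\dots,\theta_d)$.

Let $\cH=L^2([0,1];\R^n)$. Collect the $j$-th coordinates of the processes in \eqref{eq:OU} into $y_j=(Y^a_{\cdot,j})_{a\le n}\in\cH$ and $b_j=(B^a_{\cdot,j})_{a\le n}$. The $b_j$ are independent Brownian motions in $\R^n$, and
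\[
y_j=m_j+\eta_j,\qquad m_j(s)=e^{-\theta_js}y_j(0),\qquad \eta_j(s)=\int_0^se^{-\theta_j(s-v)}\,\rd b_j(v).
\]
In this notation $S=\Gram(y)$ and $Z_{jk}=\int_0^1y_k\cdot\rd b_j$. With $C_0=150^2$, set
\[
\rho=C_0\Big(1+\frac pn\Big),\qquad\lambda_j=\theta_j+\rho,\qquad\Lambda=\diag(\lambda_j),\qquad\bar r=\sqrt{\frac{\tr\Lambda+u\lambda_1}n}.
\]
Since $\bar r^2=(\tr\Theta+u\theta_1)/n+\rho p/n$, we have
\begin{equation}\label{eq:rbar}
p/n\le\sqrt{\rho p/n}\le\bar r\le\sqrt{C_0}\,r(\Theta).
\end{equation}

Put $\alpha_l=2^l\rho$ and split the coordinates into the possibly empty blocks
\[
\cI_l=\{j:\alpha_l\le\lambda_j<2\alpha_l\},\qquad l=0,\dots,L,
\]
where $1\in\cI_L$. Write $\cI_{<l}$ and $\cI_{\ge l}$ for the corresponding unions, and let $\cF_l$ be generated by the $b_j$ with $j\in\cI_0\cup\dots\cup\cI_l$. Let $S_l^+$ be the inverse of the principal submatrix of $S$ on $\cI_{<l}$, extended by zeros to a $d\times d$ matrix. It is zero if $\cI_{<l}$ is empty, in particular for $l=0$. Define the rows of $T$ by
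\begin{equation}\label{eq:T}
T_{j\cdot}=Z_{j\cdot}S_l^+,\qquad j\in\cI_l.
\end{equation}
By \eqref{eq:error} and Lemma \ref{lem:lyap}(i),
\[
\|\hat\Theta-\Theta\|\le2\|\cL_S^{-1}(Z)\|\le2\|\cL_S^{-1}(TS)\|+\|S^{-1/2}(Z-TS)S^{-1/2}\|.
\]
By Lemmas \ref{lem:regression} and \ref{lem:remainder}, the right side is at most $C\bar r$ with probability at least $1-Ce^{-u}$. Increasing $u$ by a universal constant reduces the failure probability to $\varepsilon$ and changes $r(\Theta)$ by a bounded factor. Now \eqref{eq:rbar} and Remark \ref{rem:pos} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the two-point method and Assouad's method; see \cite[Chapter 2]{Tsy}. As before, assume that $t=\sigma=1$ and $\Theta_0=\diag(\theta_1,\dots,\theta_d)$. Put
\[
\Theta_1=\Theta_0+\frac pnI,\qquad q_j=1+\theta_j+\frac pn,\qquad r_1^2=\frac1n\sum_{j=1}^dq_j,\qquad r_2^2=\frac{uq_1}n.
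\]
Then $r_1^2+r_2^2$ is the sum of the squares of the three terms of $r(\Theta_0)$. Hence $r(\Theta_0)/\sqrt6\le\max(r_1,r_2)\le r(\Theta_0)$. It suffices to prove lower bounds of order $r_1$ and $r_2$ separately, using parameters between $\Theta_1$ and $\Theta_1+r(\Theta_0)I$.

For $\Theta\succeq\Theta_1$, the assumption on $M_0$ gives
\begin{align*}
\E_\Theta S&=\int_0^1e^{-s\Theta}(\E M_0)e^{-s\Theta}\,\rd s+n\int_0^1\!\int_0^se^{-2v\Theta}\,\rd v\,\rd s\\
&\preceq2n\int_0^1e^{-2s\Theta}\,\rd s\preceq3n(I+\Theta)^{-1}\preceq3n\diag(q_j^{-1}).
\end{align*}
By Girsanov's theorem, for such $\Theta$ and any symmetric $\Theta'$,
\begin{equation}\label{eq:KL}
\KL(\Prob_\Theta\|\Prob_{\Theta'})=\tfrac12\tr\big[(\Theta-\Theta')^2\,\E_\Theta S\big]\le\frac{3n}2\sum_{j=1}^d\frac{\|(\Theta-\Theta')e_j\|^2}{q_j},
\end{equation}
where $(e_j)$ is the standard basis.

The parameters $\Theta_1$ and $\Theta_1+(r_2/2)e_1e_1^T$ have divergence at most $3u/8$. By the Bretagnolle--Huber inequality, under one of them the error of $\Theta^*$ is at least $r_2/4$ with probability at least $\frac14e^{-3u/8}$. This exceeds $e^{-u}$ because $10^{5/8}>4$.

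For $r_1$, put $E_1=e_1e_1^T$ and $E_k=e_1e_k^T+e_ke_1^T$ for $k\ge2$. Let $h_k=\frac15\sqrt{q_k/n}$ and
\[
\Theta_\omega=\Theta_1+\tfrac25r_1I+\sum_{k=1}^d\omega_kh_kE_k,\qquad\omega\in\{-1,1\}^d.
\]
The last sum has Hilbert--Schmidt norm at most $\frac25r_1$, so $\Theta_1\preceq\Theta_\omega\preceq\Theta_1+r_1I$. By \eqref{eq:KL} and $q_1\ge q_k$, changing one sign gives divergence at most $12/25$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Let $\omega$ be uniform, and let $\omega_k^*\in\{-1,1\}$ be the sign of the $(k,1)$ entry of $\Theta^*-\Theta_1-\frac25r_1I$. Then $\Prob(\omega_k^*\ne\omega_k)\ge1/4$ for each $k$. The variable $\zeta=\sum_kh_k^2\mathbf 1\{\omega_k^*\ne\omega_k\}$ therefore satisfies
\[
\zeta\le\|\Theta^*-\Theta_\omega\|^2,\qquad0\le\zeta\le r_1^2/25,\qquad\E\zeta\ge r_1^2/100.
\]
It follows that $\Prob(\zeta\ge r_1^2/200)\ge1/7>\varepsilon$, and the same inequality holds for some fixed $\omega$.
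\end{proof}

\section{Technical lemmas}

We keep the normalization and notation of the proof of Theorem \ref{thm:upper}. We use four known facts.

\begin{itemize}
\item[(F1)] \emph{Gaussian concentration} \cite[Chapter 5]{BLM}. A $\gamma$-Lipschitz function $f$ of independent standard normal variables satisfies $\E e^{\mu(f-\E f)}\le e^{\mu^2\gamma^2/2}$ for all real $\mu$. Thus its variance is at most $\gamma^2$, and $\Prob(|f-\E f|>\gamma z)\le2e^{-z^2/2}$. A standard Gaussian matrix with at most $m$ rows and columns has norm at most $2\sqrt m+z$ with probability at least $1-e^{-z^2/2}$ \cite[Section 7.3]{Ver}.

\item[(F2)] \emph{Nets} \cite[Chapter 4]{Ver}. The unit sphere of $\R^m$ has a $1/4$-net with at most $9^m$ points. The norm $\|A\|$ is at most twice the maximum over such nets of $\|Ax\|$, or of $|w^TAx|$, or, if $A$ is symmetric, of $|x^TAx|$.

\item[(F3)] \emph{Lata{\l}a's inequality} \cite{Lat}. If $A$ has independent centered Gaussian entries with variances $a_{jk}$, then
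\[
\E\|A\|\le C\Big[\max_j\Big(\sum_ka_{jk}\Big)^{1/2}+\max_k\Big(\sum_ja_{jk}\Big)^{1/2}+\Big(\sum_{j,k}a_{jk}^2\Big)^{1/4}\Big].
\]

\item[(F4)] \emph{The second Wiener chaos} \cite[Section 2.7]{NP}. Let $\xi$ be the Wiener integral of a multidimensional Brownian motion. Let $\chi(Q)$ be the double Wiener--It\^o integral of the kernel of a Hilbert--Schmidt operator $Q$. It is linear in $Q$. It equals the iterated It\^o integral for a Volterra kernel, and it equals $\xi(f)\xi(g)-\langle f,g\rangle$ for $Q=\langle g,\cdot\rangle f$. Its law is that of $\sum_i\mu_i(\zeta_i^2-1)$, where the $\zeta_i$ are i.i.d.\ $N(0,1)$ and the $\mu_i$ are the eigenvalues of $(Q+Q^*)/2$. Bernstein's inequality thus gives
\[
\Prob\big(|\chi(Q)|>C(\|Q\|_\HS\sqrt z+\|Q\|z)\big)\le2e^{-z},\qquad z>0.
\]
\end{itemize}

\subsection{Concentration inequalities for filtered Ornstein--Uhlenbeck processes}

For $\theta\ge0$, define operators on $\cH$ by
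\[
(K_\theta f)(s)=\int_0^se^{-\theta(s-v)}f(v)\,\rd v,\qquad F_\theta=I-\theta K_\theta.
\]
The covariance operator of $\eta_j$ is $K_{\theta_j}K_{\theta_j}^*$. The filter $F=F_\rho$ damps the low frequencies, which are the obstacle to the concentration of $S$.

\begin{lem}[Properties of the filter]\label{lem:filter}
We have $\|F\|\le1$ and $F^{-1}=I+\rho K_0$. For every $j$, the operator $Q=FK_{\theta_j}$ satisfies
\begin{equation}\label{eq:filter}
\|Q\|\le\frac2{\lambda_j},\qquad\frac n{4\lambda_j}\le\|Q\|_\HS^2\le\frac n{\lambda_j}.
\end{equation}
For $j\notin\cI_0$, the operator $Q=K_{\theta_j}$ also satisfies \eqref{eq:filter}.
\end{lem}

\begin{proof}
The function $g=K_\theta f$ satisfies $g(0)=0$ and $g'=f-\theta g=F_\theta f$. Hence $K_\theta=K_0F_\theta$ and
\[
\|f\|^2=\|g'+\theta g\|^2=\|F_\theta f\|^2+\theta^2\|K_\theta f\|^2+\theta\|g(1)\|^2.
\]
So $\|F_\theta\|\le1$ and $\|K_\theta\|\le1/\theta$. Direct integration gives $\|K_\theta\|_\HS^2\le n/(2\theta)$. These convolution operators commute, so
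\[
(I+\rho K_0)F=F+\rho K_\rho=I,\qquad FK_\theta=F_\theta K_\rho.
\]
The two expressions for $FK_{\theta_j}$, together with $\max(\theta_j,\rho)\ge\lambda_j/2$, give the upper bounds in \eqref{eq:filter}. The convolution kernel of $FK_{\theta_j}$ is
\[
k(s)=e^{-\theta_js}-\rho\int_0^se^{-\rho(s-v)-\theta_jv}\,\rd v\ge1-\lambda_js.
\]
Since $\lambda_j\ge1$,
\[
\|FK_{\theta_j}\|_\HS^2=n\int_0^1(1-s)k(s)^2\,\rd s\ge n\int_0^{1/\lambda_j}(1-\lambda_js)^3\,\rd s=\frac n{4\lambda_j}.
\]
If $j\notin\cI_0$, then $\theta_j\ge\lambda_j/2$, which gives the upper bounds for $K_{\theta_j}$. The lower bound follows from $\|F\|\le1$.
\end{proof}

Put $\eta_j^+=\eta_j\mathbf 1\{j\notin\cI_0\}$ and
\[
V=\Gram(y-\eta^+)+n\Lambda^{-1}.
\]
The matrix $V$ is $\cF_0$-measurable, and $V^{-1}\preceq\Lambda/n$.

\begin{lem}[Gram matrix and score]\label{lem:gram}
There is an event $\cE$ of probability at least $1-5e^{-p}$ on which
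\begin{gather}
S\succeq\tfrac n8\Lambda^{-1},\qquad\Gram(\eta^+)\preceq\tfrac{3n}2\Lambda^{-1},\label{eq:gram}\\
\tfrac1{34}V\preceq S\preceq3V,\label{eq:SV}\\
\|ZS^{-1/2}\|^2\le Cp.\label{eq:self}
\end{gather}
\end{lem}

\begin{proof}
Let $g$ be either $(Fy_j)_{j\le d}$ or $(\eta_j)_{j\notin\cI_0}$. Its members are independent Gaussian elements of $\cH$. By Lemma \ref{lem:filter}, their covariance operators satisfy $\|\Gamma_j\|\le\gamma^2\tr\Gamma_j$ with $\gamma^2=16/(n\rho)\le16/(C_0p)$.

Fix $x$ with $\E\|g_x\|^2=1$. Whatever the means are, the covariance $\sum_jx_j^2\Gamma_j$ of $g_x$ has norm at most $\gamma^2\sum_jx_j^2\tr\Gamma_j\le\gamma^2$. By (F1), $|\E\|g_x\|-1|\le\gamma$, and with probability at least $1-2e^{-7p/2}$,
\[
\big|\|g_x\|-1\big|\le\gamma(1+\sqrt{7p})\le\tfrac1{10}.
\]
Apply this on a $1/4$-net for the Euclidean norm defined by $\E\Gram(g)$. By (F2), with probability at least $1-2e^{-p}$,
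\begin{equation}\label{eq:iso}
\tfrac12\E\Gram(g)\preceq\Gram(g)\preceq\tfrac32\E\Gram(g).
\end{equation}
Suppose that \eqref{eq:iso} holds for both families. Write $\tilde S=\Gram(Fy)$ and $\Sigma=\E\tilde S$. By Lemma \ref{lem:filter}, $S\succeq\tilde S$, $\Sigma\succeq\frac n4\Lambda^{-1}$ and $\E\Gram(\eta^+)\preceq n\Lambda^{-1}$. This proves \eqref{eq:gram}. Then \eqref{eq:SV} follows from
\[
S\preceq2\Gram(y-\eta^+)+2\Gram(\eta^+)\preceq3V,\qquad
V\preceq2S+2\Gram(\eta^+)+n\Lambda^{-1}\preceq34S.
\]

For \eqref{eq:self} we use the method of mixtures \cite{PLS}. For a unit vector $w$, the vector $Z^Tw$ is the terminal value of a continuous martingale with bracket $S$. Hence $\E\exp(x^TZ^Tw-\frac12x^TSx)\le1$ for every $x$. Integrating $x$ against $N(0,\Sigma^{-1})$ gives
\[
\E\Big[\det(I+\Sigma^{-1}S)^{-1/2}\exp\big(\tfrac12\|(S+\Sigma)^{-1/2}Z^Tw\|^2\big)\Big]\le1.
\]
By Markov's inequality and (F2), with probability at least $1-e^{-p}$,
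\begin{equation}\label{eq:mix}
\|Z(S+\Sigma)^{-1/2}\|^2\le4\log\det(I+\Sigma^{-1}S)+Cp.
\end{equation}
Let $\cE$ be the event that \eqref{eq:mix} and both instances of \eqref{eq:iso} hold. On $\cE$ we have $S+\Sigma\preceq3S$ and $\Sigma\succeq\frac23\tilde S$. It therefore suffices to prove that $\log(\det S/\det\tilde S)\le Cp$.

The map $\iota x=Fy_{\tilde S^{-1/2}x}$ is an isometry from $\R^d$ into $\cH$, and $(F^{-1}\iota)^*(F^{-1}\iota)=\tilde S^{-1/2}S\tilde S^{-1/2}$. The singular values of the integration operator $K_0$ are $2/((2k-1)\pi)$, $k\ge1$, each with multiplicity $n$. So $s_i(K_0)\le\min(1,n/i)$, and Weyl's inequality gives
\[
s_i(F^{-1}\iota)=s_i(\iota+\rho K_0\iota)\le1+\rho s_i(K_0)\le2C_0(1+p/i).
\]
Using $\log(1+x)\le\sqrt x$, we conclude that
\[
\log\frac{\det S}{\det\tilde S}\le2d\log(2C_0)+2\sum_{i=1}^d\sqrt{p/i}\le Cp.\qedhere
\]
\end{proof}

\subsection{Error bounds for the Lyapunov equation}

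For $A\in\R^{d\times d}$, define the norm
\[
\Phi_V(A)=\|HV\|+\|V^{1/2}HV^{1/2}\|,\qquad H=\cL_V^{-1}(A).
\]
Part (ii) of the next lemma lets us pass from $S$ to $V$, although they agree only up to constant factors and need not commute.

\begin{lem}[Deterministic bounds]\label{lem:lyap}
Let $A\in\R^{d\times d}$.
\begin{itemize}
\item[(i)] $\|\cL_S^{-1}(A)\|\le\frac12\|S^{-1/2}AS^{-1/2}\|$.
\item[(ii)] If \eqref{eq:SV} holds, then $\|\cL_S^{-1}(AS)\|\le11\,\Phi_V(A)$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\cL_S^{-1}(A)=\int_0^\infty e^{-vS}Ae^{-vS}\,\rd v$, and $\int_0^\infty\|S^{1/2}e^{-vS}x\|^2\,\rd v=\|x\|^2/2$ for every $x$. The Cauchy--Schwarz inequality, applied to $w^T\cL_S^{-1}(A)x$, gives (i).

For (ii), $A=HV+VH$ implies $AS=\cL_S(HV)-SHV+VHS$. By (i),
\[
\|\cL_S^{-1}(AS)\|\le\|HV\|+\tfrac12\|S^{1/2}HVS^{-1/2}\|+\tfrac12\|S^{-1/2}VHS^{1/2}\|.
\]
By \eqref{eq:SV}, $\|S^{1/2}V^{-1/2}\|\,\|V^{1/2}S^{-1/2}\|\le\sqrt{102}<11$. So each of the last two norms is at most $11\|V^{1/2}HV^{1/2}\|$.
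\end{proof}

\begin{lem}[Regression term]\label{lem:regression}
With probability at least $1-Ce^{-u}$, we have $\|\cL_S^{-1}(TS)\|\le C\bar r$.
\end{lem}

\begin{proof}
Let $l\ge1$. The paths $y_k$, $k\in\cI_{<l}$, are $\cF_{l-1}$-measurable, while the $b_j$, $j\in\cI_l$, are independent of $\cF_{l-1}$. So by \eqref{eq:T}, given $\cF_{l-1}$, the rows of $T$ in $\cI_l$ are i.i.d.\ $N(0,S_l^+)$.

Restricting the maximum in $x^TS^{-1}x=\max_v(2x^Tv-v^TSv)$ to vectors supported in $\cI_{<l}$ shows that $S_l^+\preceq S^{-1}$. By \eqref{eq:SV}, the event
\[
\cE_l=\{S_l^+\preceq34V^{-1}\}\in\cF_{l-1}
\]
contains $\cE$. Let $\cE_0$ be the whole space, and let $T^\circ$ have rows $\mathbf 1_{\cE_l}T_{j\cdot}$ for $j\in\cI_l$. Then $T^\circ=T$ on $\cE$.

We now add noise to complete the conditional covariances, a standard device for comparing martingales with Gaussian vectors. Let $g_1,\dots,g_d$ be i.i.d.\ $N(0,I)$ and independent of everything else. Let $T^\bullet$ have rows
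\[
T^\bullet_{j\cdot}=g_j^T\big(34V^{-1}-\mathbf 1_{\cE_l}S_l^+\big)^{1/2},\qquad j\in\cI_l,\quad l\ge0.
\]
For $l\ge1$, given $\cF_{l-1}$ and $(g_k)_{k\in\cI_{<l}}$, the rows of $T^\circ+T^\bullet$ in $\cI_l$ are i.i.d.\ $N(0,34V^{-1})$. The same is true of the rows in $\cI_0$ given $\cF_0$. Hence, given $\cF_0$, the matrix $T^\circ+T^\bullet$ has the law of $\sqrt{34}\,GV^{-1/2}$ with $G$ independent of $\cF_0$. Also $\E[T^\bullet\mid\cF_L]=0$. Jensen's inequality gives, for $\mu>0$,
\begin{equation}\label{eq:jensen}
\E\big[e^{\mu\Phi_V(T^\circ)}\mid\cF_0\big]\le\E\big[e^{\sqrt{34}\,\mu\Phi_V(GV^{-1/2})}\mid\cF_0\big].
\end{equation}

Condition on $\cF_0$. By orthogonal invariance of $G$, we may compute the right side with $V=\diag(v_1,\dots,v_d)$. For $H=\cL_V^{-1}(GV^{-1/2})$,
\[
(HV)_{jk}=\frac{\sqrt{v_k}}{v_j+v_k}G_{jk},\qquad(V^{1/2}HV^{1/2})_{jk}=\frac{\sqrt{v_j}}{v_j+v_k}G_{jk}.
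\]
In each matrix the entries are independent, with variances at most $\min(v_j^{-1},v_k^{-1})$. The row and column sums of these variances are at most $\tr V^{-1}$, and the sum of their squares is at most $(\tr V^{-1})^2$. By (F3),
\[
\E[\Phi_V(GV^{-1/2})\mid\cF_0]\le C\sqrt{\tr V^{-1}}\le C\sqrt{\tr\Lambda/n}.
\]
The same formulas show that $G\mapsto\Phi_V(GV^{-1/2})$ is Lipschitz for the Hilbert--Schmidt norm, with constant $2\|V^{-1}\|^{1/2}\le2\sqrt{\lambda_1/n}$. By (F1) and \eqref{eq:jensen},
\[
\E e^{\mu\Phi_V(T^\circ)}\le\exp\big(C\mu\sqrt{\tr\Lambda/n}+C\mu^2\lambda_1/n\big).
\]
Markov's inequality with $\mu=\sqrt{nu/\lambda_1}$ gives $\Phi_V(T^\circ)\le C\bar r$ with probability at least $1-e^{-u}$. Intersect this event with $\cE$ and apply Lemma \ref{lem:lyap}(ii).
\end{proof}

\begin{lem}[Triangular remainder]\label{lem:remainder}
With probability at least $1-Ce^{-u}$,
\[
\|S^{-1/2}(Z-TS)S^{-1/2}\|\le C\bar r.
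\]
\end{lem}

\begin{proof}
\emph{Step 1: decomposition.} Fix $l\ge1$ and condition on $\cF_{l-1}$. Let $\Pi_l$ be the orthogonal projection of $\cH$ onto the span of the $y_k$, $k\in\cI_{<l}$. Let $(f_i)$ be the Gram--Schmidt basis of that span. For $j\in\cI_{\ge l}$, write $\xi_j(f)=\int_0^1f\cdot\rd b_j$ for the Wiener integral, so that $\langle f,\eta_j\rangle=\xi_j(K_{\theta_j}^*f)$. For $j\in\cI_l$, definition \eqref{eq:T} gives
\[
(TS)_{jk}=\sum_i\xi_j(f_i)\langle f_i,y_k\rangle.
\]
This equals $Z_{jk}$ if $k\in\cI_{<l}$. If $k\in\cI_{\ge l}$, then $(Z-TS)_{jk}=U_{jk}+U'_{jk}-\delta_{jk}\beta_j$, where
\begin{gather*}
U_{jk}=\xi_j\big((I-\Pi_l)m_k\big),\qquad\beta_j=\tr(\Pi_lK_{\theta_j}),\\
U'_{jk}=\int_0^1\eta_k\cdot\rd b_j-\sum_i\Big[\xi_j(f_i)\xi_k(K_{\theta_k}^*f_i)-\delta_{jk}\langle f_i,K_{\theta_k}^*f_i\rangle\Big].
\end{gather*}
Make these definitions for all $l\ge1$, and set the remaining entries of $U$, $U'$ and $\beta$ to zero. Let $Z^0$ be $Z$ with its rows outside $\cI_0$ set to zero. Then
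\begin{equation}\label{eq:decomp}
Z-TS=Z^0-\diag(\beta)+U+U'.
\end{equation}
Since $\Pi_l$ has rank at most $d$, Lemma \ref{lem:filter} gives $|\beta_j|\le2d/\lambda_j$. On $\cE$, by \eqref{eq:gram} and \eqref{eq:self},
\[
\|S^{-1/2}Z^0S^{-1/2}\|^2\le\frac{16\rho}n\|ZS^{-1/2}\|^2\le\frac{C\rho p}n,\qquad
\|S^{-1/2}\diag(\beta)S^{-1/2}\|\le\frac{16d}n.
\]
By \eqref{eq:rbar}, the first two terms of \eqref{eq:decomp} contribute at most $C\bar r$.

Let $U_l$ and $U'_l$ consist of the rows of $U$ and $U'$ in $\cI_l$. Put $d_l=|\cI_{\ge l}|$ and $z_l=d_l+u+L-l$.

\smallskip
\emph{Step 2: the linear term.} Given $\cF_{l-1}$, the rows of $U_l$ are i.i.d.\ centered Gaussian vectors whose covariance $\Omega_l$ has rank at most $d_l$. For $x\in\R^d$, let $x'$ be $x$ with its coordinates in $\cI_{<l}$ set to zero. Since $(I-\Pi_l)y_{x-x'}=0$, on $\cE$ we have
\[
x^T\Omega_lx=\|(I-\Pi_l)m_{x'}\|^2=\|(I-\Pi_l)(y_x-\eta_{x'})\|^2\le2x^TSx+3n\,x^T\Lambda^{-1}x\le26\,x^TSx.
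\]
So $\|U_lS^{-1/2}\|^2\le26\|U_l\Omega_l^{-1/2}\|^2$ on $\cE$, where the inverse is taken on the range of $\Omega_l$. Given $\cF_{l-1}$, the last norm is that of a standard Gaussian matrix with at most $d_l$ rows and columns. By (F1), on $\cE$ and outside an event of probability $e^{-z_l}$,
\begin{equation}\label{eq:U}
\|U_lS^{-1/2}\|^2\le Cz_l.
\end{equation}

\smallskip
\emph{Step 3: the quadratic term.} Take unit vectors $w$ and $v$ supported in $\cI_l$ and $\cI_{\ge l}$ respectively, and put $x=n^{-1/2}\Lambda^{1/2}v$. Given $\cF_{l-1}$, (F4) shows that $w^TU'x=\chi(Q)$ for the Brownian motion $(b_k)_{k\in\cI_{\ge l}}$ and the operator on $\cH^{d_l}$ defined by
\[
(Qh)_j=w_j(I-\Pi_l)\sum_{k\in\cI_{\ge l}}x_kK_{\theta_k}h_k.
\]
By Lemma \ref{lem:filter},
\[
\|Q\|_\HS^2\le\sum_kx_k^2\frac n{\lambda_k}=1,\qquad\|Q\|^2\le\sum_kx_k^2\frac4{\lambda_k^2}\le\frac4{n\alpha_l}.
\]
Apply (F4) with $z=5z_l$ to the at most $81^{d_l}$ pairs $(w,v)$ from two $1/4$-nets. On $\cE$ and outside an event of probability $2e^{-u-(L-l)}$, we obtain
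\begin{equation}\label{eq:Uprime}
\|U'_lS^{-1/2}\|^2\le\frac8n\|U'_l\Lambda^{1/2}\|^2\le C\Big(z_l+\frac{z_l^2}{n\alpha_l}\Big)\le C\big(d_l+u+(L-l)^2\big).
\end{equation}
The last step uses $n\alpha_l\ge p\ge d_l+u\ge1$.

\smallskip
\emph{Step 4: summation.} The exceptional probabilities in Steps 2 and 3 sum over $l$ to at most $Ce^{-u}$. The squared norm of a matrix is at most the sum of the squared norms of its row blocks. So \eqref{eq:gram}, \eqref{eq:U} and \eqref{eq:Uprime} give
\[
\|S^{-1/2}(U+U')S^{-1/2}\|^2\le\frac{16}n\sum_{l=1}^L\alpha_l\|(U_l+U'_l)S^{-1/2}\|^2\le\frac Cn\sum_{l=1}^L\alpha_l\big(d_l+u+(L-l)^2\big).
\]
Finally,
\[
\sum_l\alpha_ld_l=\sum_{j=1}^d\ \sum_{l:\,\alpha_l\le\lambda_j}\alpha_l\le2\tr\Lambda,\qquad
\sum_l\alpha_l\big(u+(L-l)^2\big)\le\lambda_1\sum_{k\ge0}2^{-k}(u+k^2)\le Cu\lambda_1.
\]
Thus the last two terms of \eqref{eq:decomp} also contribute at most $C\bar r$.
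\end{proof}

\end{document}
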